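# Density Deconvolution with Laplace Errors and Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the minimax integrated squared risk for the density of $u$ in the panel $y_{jt}=a_j+u_{jt}+v_{jt}$. There are $n$ firms, $T\ge3$ periods, unrestricted effects $a_j$, i.i.d. error components, and Laplace noise $v$ of known variance. The target $u$ has mean zero and bounded variance, and the modulus of its characteristic function lies between two multiples of $(1+|\tau|)^{-\delta}$, with $\delta\ge1$. Provided the constants defining this class are not too tight, our upper and lower bounds agree up to constant factors for all such $n$ and $T$.

There are four regimes. The effects leave the rate unchanged exactly when $n=O(T^{\delta+1})$. Further firms help only logarithmically at first. Polynomial rates then return, with effective sample size $nT^{5/2}$ and finally $nT^{7/2}$. For fixed $T$ the rate is $n^{-(2\delta-1)/(4\delta+9)}$. Over a Sobolev-type class with no lower envelope, the last two regimes disappear. The upper bound extends to a noise variance known only to lie in a compact positive interval, if $u$ has a known lower bound.

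**JEL No.:** C14, C23, D24

**Keywords:** Incidental Parameters, Laplace Distribution, Minimax Rate, Stochastic Frontier

## 1 Introduction

In a deconvolution problem one observes $\varepsilon=u+v$ and wants the density of $u$. Over the usual smoothness classes, the attainable accuracy is logarithmic in the sample size when the noise $v$ is normal, and polynomial when it is Laplace (Fan, 1991). Cai, Horrace and Parmeter (2020), hereafter CHP, build on this contrast and on Meister (2006). They study a cross-sectional regression with Laplace noise, in which $u$ may be a firm's inefficiency and its characteristic function lies between two polynomial envelopes. They close by pointing to panel data and unobserved heterogeneity.

The standard way to keep heterogeneity from being mistaken for inefficiency is to give each firm its own intercept (Greene, 2005). This creates the incidental parameters problem of Neyman and Scott (1948). It also threatens the main reason for adopting Laplace noise, because subtracting a firm's average adds a new error that is nearly normal. Do polynomial rates survive, and how long must the panel be before the intercepts stop mattering? This paper answers both questions.

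With parametric distributions, the intercepts can be removed by working with the likelihood of within-firm deviations (Chen, Schmidt and Wang, 2014). Nonparametric identification from repeated measurements goes back at least to Kotlarski (1967), and a three-period argument for frontier panels appears in arXiv:2612.20451. Horowitz and Markatou (1996), Li and Vuong (1998), Hall and Yao (2003), Neumann (2007), Evdokimov (2010) and Comte and Kappus (2015) estimate component distributions from short panels. Capitao-Miniconi, Gassiat and Lehéricy (2024) obtain minimax results for the density of a random effect, and Okui and Yanagi (2020) estimate densities of unit-specific parameters in long panels. Efromovich (2005) shows that a smooth unknown regression function need not slow estimation of the error density, but fixed effects have no smoothness to exploit. To our knowledge, the minimax rate for the idiosyncratic density under unrestricted effects has not been determined, for fixed or growing $T$.

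Theorem 1 gives that rate for all $n\ge1$ and $T\ge3$. It assumes i.i.d. components, known noise variance, and the envelopes of CHP imposed at all frequencies with constants that are not too tight. It also covers the Neyman–Scott model without added noise when $\delta\ge3$. The optimal estimator uses pairs of residuals to recover frequencies that centering has erased from single residuals. Theorem 2 shows that a lower envelope is what makes this possible.

Several tools are borrowed. Recovering phases from products at nearby frequencies is an idea of Knox and Thompson (1974), related to the local phase retrieval of Iwen et al. (2020). Expanding a shift-invariant likelihood by order of interaction is familiar from multi-reference alignment (Bandeira, Niles-Weed and Rigollet, 2020). We also use a Kotlarski-type identity and medians of means (see Lugosi and Mendelson, 2019).

Section 2 sets out the model and the estimator. Section 3 gives the risk bounds, Section 4 contains extensions, and Section 5 concludes. Proofs are in the appendix.

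## 2 The Fixed Effects Convolution Problem

Consider the panel
$$y_{jt}=a_j+u_{jt}+v_{jt}=a_j+\varepsilon_{jt},\qquad j=1,\dots,n,\quad t=1,\dots,T. \tag{1}$$
Regressors are added in Section 4.2. Write $h_u$, $h_v$ and $h=h_uh_v$ for the characteristic functions of $u$, $v$ and $\varepsilon$.

**Assumption 1.** *The $a_j$ are arbitrary unknown constants, and $T\ge3$. The $u_{jt}$ are i.i.d. with density $f_u$, the $v_{jt}$ are i.i.d., and the two arrays are independent.*

Two periods would not suffice, since $\varepsilon$ and $-\varepsilon$ give the same law of $y_{j2}-y_{j1}$.

**Assumption 2.** *$h_v(\tau)=(1+b^2\tau^2)^{-1}$ for a known $b\ge0$.*

The noise is Laplace if $b>0$ and absent if $b=0$. Put $\kappa=\delta+2$ in the first case and $\kappa=\delta$ in the second, with $\delta$ as follows.

**Assumption 3.** *$\kappa\ge3$, and $f_u$ belongs to the class $\mathcal F_u$ of densities with $Eu=0$, $Eu^2\le L$ and*
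$$C_1(1+|\tau|)^{-\delta}\le|h_u(\tau)|\le C_2(1+|\tau|)^{-\delta}\quad\text{for all }\tau .$$

The zero mean is a normalization, because the effects absorb any constant. CHP impose the envelopes for large $|\tau|$ only, so our version also excludes zeros of $h_u$. With Laplace noise and suitable constants, the class contains the centered exponential and half-normal densities ($\delta=1$) and the centered gamma density of shape $\delta\ge1$.

We call $\mathcal F_u$ *wide* if $C_1$ is small enough and $C_2,L$ are large enough, with thresholds depending only on $\delta$. This is needed only for lower bounds. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $b$ and the parameters of the class.

Let $\rho=n/T^{\kappa-1}$. The highest recoverable frequency will turn out to be of order
$$W=\begin{cases}(nT)^{1/(2\kappa)}, & \text{I: } n\le T^{\kappa-1},\\ \{T\ln(e\rho)\}^{1/2}, & \text{II: } T^{\kappa-1}<n\le T^{2\kappa-5/2}(\ln T)^{2\kappa},\\ (nT^{5/2})^{1/(4\kappa)}, & \text{III: } T^{2\kappa-5/2}(\ln T)^{2\kappa}<n\le T^{4\kappa-5/2},\\ (nT^{7/2})^{1/(4\kappa+1)}, & \text{IV: } n>T^{4\kappa-5/2}.\end{cases} \tag{2}$$
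Adjacent formulas agree up to constants at the boundaries. In regimes III and IV, $W$ is the smaller of the last two expressions.

With $w=c_1W$ for a small constant $c_1\le 1$, our estimator is
$$\hat f_u(z)=\frac1{2\pi}\int_{-w}^{w}e^{-i\tau z}(1+b^2\tau^2)\hat h(\tau)\,d\tau . \tag{3}$$
We set $\hat h(-\tau)=\overline{\hat h(\tau)}$ and construct $\hat h$ on $[0,w]$ in three steps.

**Step 1: single residuals.** Let $m=\lfloor T/2\rfloor$, $V=L+2b^2$ and $c_0=1/(2\sqrt V)$. For $t>m$ define
$$\hat\varepsilon_{jt}=y_{jt}-m^{-1}\sum_{t'\le m}y_{jt'}=\varepsilon_{jt}-\bar\varepsilon_j .$$
Its characteristic function is $h/G$, where $G(\tau)=h(-\tau/m)^{-m}$. To estimate $G$, note that $\Lambda=h'/h$ satisfies
$$\Lambda(s)=\frac{E[\,i(y_{j1}-y_{j3})e^{is(y_{j1}-y_{j2})}]}{E\cos\{s(y_{j1}-y_{j2})\}} . \tag{4}$$
For $|s|\le c_0$, replace both expectations by averages over $n\lfloor T/3\rfloor$ disjoint within-firm triples. Raise the denominator to $1/2$ if it is smaller, and project the ratio onto the disc $\{|z|\le2V|s|\}$. Call the result $\hat\Lambda(s)$. For $|\tau|\le c_0m$ put
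$$\hat G(\tau)=\exp\Big\{-m\int_0^{-\tau/m}\hat\Lambda(s)\,ds\Big\},\qquad \hat h_0(\tau)=\frac{\hat G(\tau)}{n(T-m)}\sum_j\sum_{t>m}e^{i\tau\hat\varepsilon_{jt}} .$$
In regimes I and II, take $\hat h=\hat h_0$.

**Step 2: pairs of residuals.** Let $S=\lfloor\sqrt T\rfloor\le m$ and $\Delta=c_0/2$. For $|\tau-\tau'|\le2S\Delta$ we estimate $Q(\tau,\tau')=h(\tau)\overline{h(\tau')}$. Given $N\ge2$ firms, compute $\hat G$ from half of them and set
$$\hat Q(\tau,\tau')=\hat G(\tau-\tau')\times\text{average of }e^{i\tau\hat\varepsilon_{jt}-i\tau'\hat\varepsilon_{jt'}} .$$
The average is over the remaining firms and all ordered pairs of distinct periods $t,t'>m$.

**Step 3: linking blocks of frequencies.** This step is used in regimes III and IV. If $n$ is below a large constant $n_0$, set $\hat h=0$. Otherwise, for each $\theta\in[0,\Delta)$ separately, form the blocks
$$I_k=\{\theta+l\Delta:\ l\in\mathbb Z,\ kS\le l<(k+1)S\},\qquad 1\le k\le M=\lfloor w/(S\Delta)\rfloor .$$
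Below frequency $2S\Delta$ we keep $\hat h=\hat h_0$, so suppose $M\ge2$. Let $H_k^2=\sum_{\tau\in I_k}|h(\tau)|^2\asymp S(kS)^{-2\kappa}$.

The first half of the firms is used to find, in each block, a direction correlated with $h$. Take a $1/2$-net of the unit sphere of $\mathbb C^S$ with at most $5^{2S}$ points. Split these firms into $B=\lceil8\ln(n^2M5^{2S})\rceil$ nearly equal groups. For $\xi$ in the net, $|\sum_{I_k}h\bar\xi|^2$ is a linear function of $Q$. Estimate it from each group's $\hat Q$ and take the median of the real parts. Let $\xi_k$ maximize this median, and put $z_k=\sum_{I_k}h\bar\xi_k$.

The quantities $Z_{kl}=z_k\bar z_l$ for $|k-l|\le1$, and $Y(\tau)=h(\tau)\bar z_k$ for $\tau\in I_k$, are also linear in $Q$. Estimate them by inserting the $\hat Q$ of the second half of the firms. Estimate $z_1$ by inserting the $\hat h_0$ of that half. Replace $\hat Z_{kk}$ by the larger of its real part and a known floor $cS(kS)^{-2\kappa}\le H_k^2/8$.

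Write $\operatorname{sgn}z=z/|z|$, with $\operatorname{sgn}0=1$. For $\tau\in I_k$ and $2\le k\le M$, let $\hat h(\tau)$ be the projection onto the unit disc of
$$\hat Y(\tau)\,\hat Z_{kk}^{-1/2}\,\hat\phi_k,\qquad \hat\phi_k=\operatorname{sgn}\hat z_1\prod_{l=1}^{k-1}\operatorname{sgn}\hat Z_{l+1,l}. \tag{5}$$
Without the hats, and with all $z_l\ne0$, the product telescopes to $\phi_k=\operatorname{sgn}z_k$ and (5) equals $h(\tau)$. An imperfect choice of $\xi_k$ therefore causes no approximation error.

## 3 Asymptotic Theory

Assumptions 1–3 are in force throughout this section. The first three lemmas analyze the three steps of the estimator.

**Lemma 1.** *For $|\tau|\le c_0m$, both $|G(\tau)|$ and $|\hat G(\tau)|$ are at most $e^{V\tau^2/m}$, and*
$$E|\hat G(\tau)-G(\tau)|^2\le\frac{C\tau^2e^{C\tau^2/T}}{nT},\qquad E|\hat h_0(\tau)-h(\tau)|^2\le\frac{Ce^{C\tau^2/T}\{1+\tau^2|h(\tau)|^2\}}{nT}.$$
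*Only the moment conditions of Assumption 3 are needed.*

The exponential factor is the one that normal noise with variance of order $1/T$ would produce. Pairs avoid it, because the centering error enters $\hat Q$ only through $\tau-\tau'$.

**Lemma 2.** *Let $K$ be a nonrandom, finitely supported array on $(\theta+\Delta\mathbb Z)^2$ that vanishes unless $\tau,\tau'\ge S\Delta$ and $|\tau-\tau'|\le2S\Delta$. If $\hat Q$ uses $N$ firms, then*
$$E\Big|\sum K(\tau,\tau')(\hat Q-Q)(\tau,\tau')\Big|^2\le\frac{C}{NT^2}\sum|K(\tau,\tau')|^2 .$$

**Lemma 3.** *In all four regimes, $E|\hat h(\tau)-h(\tau)|^2\le CW^{-2\kappa}$ for $|\tau|\le w$.*

The next lemma shows that no other use of the panel can do better. Let $P_f$ be the law of $(y_{jt}-y_{j1})_{t=2}^T$ when $f_u=f$. Two binary vectors are *neighbors* if they differ in one coordinate.

**Lemma 4.** *Let $\mathcal F_u$ be wide and $\omega\ge1$. Then $\mathcal F_u$ contains symmetric densities $f_\sigma$, $\sigma\in\{0,1\}^{\lfloor\omega\rfloor}$, and a density $f_*$, such that*
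$$\|f_\sigma-f_{\sigma'}\|_2^2\ge c\,\omega^{-2\delta}|\sigma-\sigma'|_1,\qquad\|f_*-f_0\|_2^2\ge c\,\omega^{1-2\delta}.$$
*For neighbors $\sigma,\sigma'$, the laws of a single $\varepsilon$ have $\chi^2$ divergence at most $C\omega^{-2\kappa}$. There is a constant $A_0$ such that, for neighbors and $\omega\ge A_0\sqrt T$,*
$$\chi^2(P_{f_\sigma},P_{f_{\sigma'}})\le C\big\{T\omega^{-2\kappa}e^{-c\omega^2/T}+T^{5/2}\omega^{-4\kappa}\big\}, \tag{6}$$
$$\chi^2(P_{f_*},P_{f_0})\le C\big\{T\omega^{1-2\kappa}e^{-c\omega^2/T}+T^{7/2}\omega^{-4\kappa-1}\big\}. \tag{7}$$

For a class $\mathcal F$ of densities, define
$$\mathcal R(\mathcal F)=\inf_{\tilde f}\ \sup_{f_u\in\mathcal F,\ a\in\mathbb R^n}E\|\tilde f-f_u\|_2^2,$$
where the infimum is over all estimators based on the panel.

**Theorem 1.** *Under Assumptions 1–3, the estimator (3) has risk at most $CW^{1-2\delta}$. If $\mathcal F_u$ is wide, then for all $n\ge1$ and $T\ge3$,*
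$$\mathcal R(\mathcal F_u)\asymp W^{1-2\delta}.$$
*In that case the rate for fixed $T$ is $n^{-(2\delta-1)/(4\kappa+1)}$. The rate for known effects, $(nT)^{-(2\delta-1)/(2\kappa)}$, is attainable along a sequence of panels if and only if $n=O(T^{\kappa-1})$.*

The proof is in the appendix. Table 1 gives the case that includes exponential and half-normal inefficiency.

**Table 1: Minimax Risk with Laplace Noise and $\delta=1$**

| Regime | Range of $n$ | Order of the risk |
|---|---|---|
| I | up to $T^2$ | $(nT)^{-1/6}$ |
| II | up to $T^{7/2}(\ln T)^6$ | $\{T\ln(en/T^2)\}^{-1/2}$ |
| III | up to $T^{19/2}$ | $(nT^{5/2})^{-1/12}$ |
| IV | beyond | $(nT^{7/2})^{-1/13}$ |

The powers of $T$ can be read as follows. In regime II the centering error acts like normal noise, so the logarithm returns even though $v$ is Laplace. In regime III there are about $nT^2$ pairs of residuals, and each frequency can be compared with about $\sqrt T$ others, which gives $nT^{5/2}$. In regime IV the limit comes from the phase, whose estimation error accumulates along the chain of blocks in (5).

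## 4 Some Extensions

### 4.1 The Roles of Symmetry and of $C_1$

CHP work with the modulus of the empirical characteristic function. Under Assumption 3, the modulus determines a symmetric target. Let $\mathcal F_u^s$ consist of the symmetric members of $\mathcal F_u$. To see what the lower envelope contributes, let $\mathcal G_u$ consist of the densities with $Eu=0$, $Eu^2\le L$ and
$$\int_{|\tau|\ge s}|h_u(\tau)|^2d\tau\le C_3(1+s)^{1-2\delta}\quad\text{for all }s\ge0 .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $\kappa\ge3$.*

*(i) If $\mathcal F_u$ is wide, then $\mathcal R(\mathcal F_u^s)\asymp W_s^{1-2\delta}$. Here $W_s=W$ in regimes I–III, and $W_s=(nT^{5/2})^{1/(4\kappa)}$ in regime IV.*

*(ii) If $C_3$ and $L$ are large enough, then $\mathcal R(\mathcal G_u)\asymp W_\circ^{1-2\delta}$. Here $W_\circ=W$ in regime I, and $W_\circ=\min[T,\{T\ln(e\rho)\}^{1/2}]$ otherwise.*

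Thus regime IV is the price of allowing skewness. Without a lower envelope, polynomial gains in $n$ never return, and the risk stays above $cT^{1-2\delta}$ however many firms are observed. That gaps in a characteristic function can destroy identification is classical (see Kagan, Linnik and Rao, 1973). Part (ii) gives the exact order of the resulting loss.

### 4.2 Unknown Variance and Regressors

The envelopes alone cannot determine $b$. For $0<b'<b$, the ratio $(1+b'^2\tau^2)/(1+b^2\tau^2)$ is a characteristic function with values in $[(b'/b)^2,1]$. Multiplying $h_u$ by it and replacing $b$ by $b'$ leaves the law of $\varepsilon$ unchanged. The new target remains in the class if the original bounds had slack and $b'$ is close to $b$. We therefore use the one-sidedness of inefficiency in place of the variance truncation device of CHP.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with Laplace noise.*

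*(i) Suppose that $b$ is unknown in a known interval $[b_0,b_1]\subset(0,\infty)$, and that $u\ge-L$. Then some estimator has risk at most $CW^{1-2\delta}$, uniformly in $b$, $f_u$ and the effects.*

*(ii) Add $x_{jt}'\beta$ to (1), with bounded regressors independent of all the errors, and let $n\ge2$. Suppose that half of the firms yield $\hat\beta$ with $\sqrt{nT}(\hat\beta-\beta)=O_p(1)$. Apply (3), or the estimator of part (i) under its conditions, to $y_{jt}-x_{jt}'\hat\beta$ for the other firms. Its integrated squared error is $O_p(W^{1-2\delta})$.*

The condition $u\ge-L$ holds if uncentered inefficiency is nonnegative with mean at most $L$. Theorem 3 gives upper bounds only. We do not claim a matching lower bound for the one-sided subclass.

## 5 Conclusion

Under two-sided envelopes, the polynomial rates that motivate Laplace deconvolution survive unrestricted firm effects once there are three periods. For fixed $T$, however, the exponent is slightly less than half of its value with known effects. The loss vanishes exactly when $T$ is at least of order $n^{1/(\kappa-1)}$.

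Our estimator uses the constants of the class, and the search in Step 3 is exponential in $\sqrt T$. Adaptive and faster versions remain to be developed, as does a theory for serially dependent inefficiency.

## A General Appendix

Write $F^{\rm ft}(\tau)=\int e^{i\tau x}F(x)\,dx$. Assumptions 2 and 3 give $|h(\tau)|\asymp(1+|\tau|)^{-\kappa}$. We use three facts.

**(A1) Assouad's lemma** (Tsybakov, 2009, Theorem 2.12 and Lemma 2.6). Suppose that $\|f_\sigma-f_{\sigma'}\|_2^2\ge s|\sigma-\sigma'|_1$ on $\{0,1\}^J$, and that the data laws of neighbors are within total variation $1-c$. Then every estimator has maximal risk at least $csJ/8$. The case $J=1$ is the two-point bound. For product laws,
$$1-\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\ge\tfrac12\exp\{-n\chi^2(P,P')\}.$$

**(A2) Reduction to differences.** Draw the $a_j$ independently and uniformly from $[-A,A]$. The joint law of $y_{j1}$ and firm $j$'s differences is within total variation $E|\varepsilon|/(2A)$ of the product of that uniform law and $P_f$. Letting $A\to\infty$, we may bound $\mathcal R$ from below by applying (A1) to the laws $P_f^{\otimes n}$.

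**(A3) Hoeffding decomposition.** Under a product measure, let $U_E$ be square-integrable functions indexed by coordinate sets $E$ of size $l$. Suppose that $U_E$ has mean zero in each coordinate of $E$, and is a sum of functions of at most $k$ coordinates. Then
$$\Big\|\sum_EU_E\Big\|^2\le\binom kl\sum_E\|U_E\|^2 .$$
Indeed, the orthogonal Hoeffding component indexed by a set $E'$ vanishes unless $|E'|\le k$, and it receives contributions only from $E\subset E'$. Apply Cauchy–Schwarz within each component.

## B Proof of Lemma 1

Since $E\varepsilon=0$, the numerator of (4) is $h'\bar h$ and the denominator is $|h|^2$. For $|s|\le c_0$ we have $|h(s)-1|\le1/8$ and $|h'(s)|\le V|s|$. Hence $|h(s)|^2>1/2$ and $|\Lambda(s)|\le2V|s|$, so neither truncation increases the error. Both averages have variance at most $C/(nT)$. It follows that $E|\hat\Lambda(s)-\Lambda(s)|^2\le C/(nT)$.

The formula for $\hat G$ gives $G$ when $\hat\Lambda$ is replaced by $\Lambda$. Both exponents have modulus at most $V\tau^2/m$, so
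$$|\hat G-G|\le e^{V\tau^2/m}\,m\Big|\int_0^{-\tau/m}(\hat\Lambda-\Lambda)\Big| .$$
Minkowski's inequality and $m\ge T/3$ give the bound for $\hat G$.

Let $U$ be the average of the $e^{i\tau\hat\varepsilon_{jt}}$. Its mean is $h/G$. Conditioning on $\bar\varepsilon_j$ gives
$$\operatorname{Var}U\le n^{-1}\{(T-m)^{-1}+|h|^2\tau^2V/m\}.$$
Finally, $\hat h_0-h=\hat G(U-h/G)+(\hat G-G)h/G$, and $|1/G|\le1$. ∎

## C Proof of Lemma 2

For finitely many coefficients $\alpha_\tau$ on the lattice,
$$E\Big|\sum\alpha_\tau e^{i\tau\varepsilon}\Big|^2=\sum\alpha_\tau\bar\alpha_{\tau'}h(\tau-\tau')\le\sum_{l\in\mathbb Z}|h(l\Delta)|\sum|\alpha_\tau|^2\le C\sum|\alpha_\tau|^2. \tag{8}$$
Let $\|K\|^2=\sum|K|^2$, and let $H^2$ be the sum of $|h(\tau)|^2$ over lattice points $\tau\ge S\Delta$. Then $H^2\le CS^{1-2\kappa}\le C/T$. On the support of $K$, Lemma 1 gives $|\hat G(\tau-\tau')|\le C$ and $E|(\hat G-G)(\tau-\tau')|^2\le C/N$.

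Condition on $\hat G$ and $\bar\varepsilon_j$. Firm $j$ contributes a U-statistic in $T-m\ge2$ independent errors, with kernel
$$k(x,x')=\sum K^*(\tau,\tau')e^{i\tau x-i\tau'x'},\qquad K^*=K\,\hat G(\tau-\tau')\,e^{-i(\tau-\tau')\bar\varepsilon_j}.$$
Here $|K^*|\le C|K|$. Applying (8) in each variable gives $E|k|^2\le C\|K\|^2$. By (8) and Cauchy–Schwarz, each one-variable conditional expectation of $k$ has second moment at most $C\|K\|^2H^2$. Also $|Ek|\le C\|K\|H^2$.

By the variance formula for U-statistics and the law of total variance, the variance of firm $j$'s contribution given $\hat G$ is at most
$$C\|K\|^2(T^{-2}+T^{-1}H^2+H^4)\le C\|K\|^2T^{-2}.$$
Given $\hat G$, the firms are independent. The conditional bias is $\sum KQ(\hat G-G)/G$. By Minkowski's inequality, its root mean square is at most $CN^{-1/2}\|K\|H^2$. ∎

## D Proof of Lemma 3

*Regimes I and II.* Here $W\le CT$, so $w\le c_0m$ for small $c_1$. Also $|\tau h(\tau)|\le C$. In regime I, $W^2\le T$, and Lemma 1 gives the bound $C/(nT)=CW^{-2\kappa}$. In regime II, for small $c_1$, it gives
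$$C(e\rho)^{1/2}/(\rho T^\kappa)\le C\{T\ln(e\rho)\}^{-\kappa}.$$

*Regimes III and IV.* Here $n>T^{7/2}$, and
$$W^{4\kappa}\le nT^{5/2}\le(nT)^2,\qquad W^{4\kappa+1}\le nT^{7/2},\qquad W\ge n^{1/(4\kappa+1)}. \tag{9}$$
If $n<n_0$, then $W$ is bounded and there is nothing to prove. For $\tau<2S\Delta$, Lemma 1 and (9) suffice. The remaining frequencies take three steps.

**(1) The directions.** We have $B\le C(\sqrt T+\ln n)$, so for large $n_0$ every group has at least $n/(4B)\ge2$ firms. By Lemma 2 and Chebyshev's inequality, a group's estimate errs by more than $\eta=C\{B/(nT^2)\}^{1/2}$ with probability at most $1/4$. By Hoeffding's inequality, a median does so with probability at most $e^{-B/8}$. Thus all the medians are within $\eta$ of their targets, except on an event of probability at most $n^{-2}$.

We claim that $W^{4\kappa}B\le CnT^3$. If $\ln n\le\sqrt T$, this follows from the first inequality in (9). Otherwise $\sqrt T\ln n\le(\ln n)^2\le CW$, and it follows from $W^{4\kappa+1}\le nT^{7/2}$.

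Since $H_k^4\ge cTw^{-4\kappa}$, a small $c_1$ now ensures that $\eta\le H_k^2/16$ for all $k\le M$. Some point of the net has $|\sum_{I_k}h\bar\xi|^2\ge H_k^2/4$. Hence, off the exceptional event,
$$H_k^2/8\le|z_k|^2\le H_k^2\quad\text{for all }k\le M. \tag{10}$$
Because of the final projection, the exceptional event adds at most $4n^{-2}\le4/(nT)$ to the mean squared error. From now on, condition on a first half-sample for which (10) holds.

**(2) The phases.** Fix $\tau\in I_k$, so that $\tau\asymp kS$. Let $\zeta_l=\hat Z_{l+1,l}/Z_{l+1,l}-1$. The arrays defining the $Z_{l+1,l}$ have unit norm and disjoint supports $I_{l+1}\times I_l$. Lemma 2, applied to each $\zeta_l$ and to their sum, gives
$$E\Big|\sum_{l<k}\zeta_l\Big|^2+\sum_{l<k}E|\zeta_l|^2\le\frac C{nT^2}\sum_{l<k}|Z_{l+1,l}|^{-2}\le\frac{Ck\tau^{4\kappa}}{nT^2S^2}\le\frac{C\tau^{4\kappa+1}}{nT^{7/2}} .$$

Write $\operatorname{sgn}\hat Z_{l+1,l}/\operatorname{sgn}Z_{l+1,l}=e^{i\alpha_l}$ with $|\alpha_l|\le\pi$. Then $|\alpha_l-\operatorname{Im}\zeta_l|\le C|\zeta_l|^2$. For $|\zeta_l|\le1/2$ this follows by expanding the logarithm, and otherwise it is immediate. Since $|e^{i\alpha}-1|\le\min(2,|\alpha|)$,
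$$\big|e^{i\sum\alpha_l}-1\big|^2\le2\Big|\sum\zeta_l\Big|^2+C\sum|\zeta_l|^2 .$$

For the first block, $|\operatorname{sgn}\hat z_1-\operatorname{sgn}z_1|\le2|\hat z_1-z_1|/|z_1|$. Lemma 1 gives $E|\hat z_1-z_1|^2\le CS/(nT)$, and $|z_1|^2\ge cS^{1-2\kappa}$. Therefore
$$E|\hat\phi_k-\phi_k|^2\le C\Big\{\frac{S^{2\kappa}}{nT}+\frac{\tau^{4\kappa+1}}{nT^{7/2}}\Big\}.$$

**(3) Assembly.** By Lemma 2, $\hat Y(\tau)$ and $\hat Z_{kk}$ have mean squared errors at most $C/(nT^2)$. By (10) and the floor on $\hat Z_{kk}$,
$$|\hat h-h|\le C\,|\hat Y-Y|/H_k+C|h|\big\{|\hat Z_{kk}-Z_{kk}|/H_k^2+|\hat\phi_k-\phi_k|\big\}.$$
Using $H_k^2\asymp S\tau^{-2\kappa}$ and $\tau\ge S\Delta$, we obtain
$$E|\hat h(\tau)-h(\tau)|^2\le C\Big\{\frac1{nT}+\frac{\tau^{2\kappa}}{nT^{5/2}}+\frac{\tau^{2\kappa+1}}{nT^{7/2}}\Big\}. \tag{11}$$
By (9), this is at most $CW^{-2\kappa}$ for $\tau\le w$. All constants are uniform in $\theta$. ∎

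## E Proof of Lemma 4

There are five steps.

**(1) The alternatives.** Let $\lambda(x)=(2/\pi)(1+x^2)^{-2}$. It has variance one, and $\lambda^{\rm ft}(\tau)=(1+|\tau|)e^{-|\tau|}$. Let $\gamma(\tau)=(1+\tau^2)^{-\delta/2}$, the characteristic function of a difference of two independent gamma variables.

Fix a nonzero smooth $\psi\ge0$ supported in $(0,1)$, and define the odd function $\vartheta(s)=\operatorname{sign}(s)\psi(|s|-1)$. For a small constant $\epsilon>0$ put
$$\mu_\sigma(\tau)=\epsilon\sum_{l=1}^{\lfloor\omega\rfloor}\sigma_l\,\psi(|\tau|-\omega-l+1),\qquad\mu_*(\tau)=e^{i\epsilon\vartheta(\tau/\omega)}-1 .$$
Each such $\mu$ is supported in $\omega\le|\tau|\le2\omega$ and satisfies $\mu(-\tau)=\overline{\mu(\tau)}$. Its derivatives of orders $0$ to $4$ are bounded by $C\epsilon$. Define $f_\mu$, and thereby $f_\sigma$ and $f_*$, by
$$f_\mu^{\rm ft}=\tfrac12\lambda^{\rm ft}+\tfrac12\gamma\,(1+\mu).$$

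Four integrations by parts give $|f_\mu-f_0|\le C\epsilon\,\omega^{1-\delta}\lambda\le\lambda/4$. So $f_\mu\ge\lambda/4$, and $f_\mu$ has the same mass, mean and variance as $f_0$. Also $\gamma/4\le|f_\mu^{\rm ft}|\le\lambda^{\rm ft}+\gamma$. Hence $f_\mu$ lies in any wide class. The separation bounds follow from Plancherel's theorem.

Let $(\mu,\nu)$ be either a pair of neighbors, in which case set $\ell=1$, or the pair $(\mu_*,0)$, in which case set $\ell=\omega$. Let $p_\mu$ be the density of $\varepsilon$ under $f_\mu$. The inequality $1+(x+x')^2\le2(1+x^2)(1+x'^2)$ gives $E\lambda(x-v)\asymp\lambda(x)$, so $p_\mu\ge c\lambda$.

Put $g=\gamma h_v/2$. Its derivatives of orders $0$ to $4$ are bounded by $C(1+|\tau|)^{-\kappa}$. Let $d=p_\mu-p_\nu$, and define the Schwartz function $d_k$ by $d_k^{\rm ft}=g\,(\mu-\nu)/(-i\tau)^k$. Then $d_k^{(k)}=d$ and $\int d_k=0$. Plancherel's theorem gives
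$$\int|F|^2/\lambda\le C\int\big(|F^{\rm ft}|^2+|(F^{\rm ft})''|^2\big), \tag{12}$$
and therefore
$$\int d_k^2/\lambda\le C\ell\,\omega^{-2\kappa-2k},\qquad0\le k\le\omega. \tag{13}$$
The case $k=0$ proves the claim about a single $\varepsilon$.

**(2) A smooth reference density.** From now on $\omega\ge A_0\sqrt T$ with $A_0$ large. Let $\Omega=\omega/\{4e(2\kappa+2)\}$. Let $\Phi$ be a smooth even cutoff, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Split $p_\mu=q+r_\mu$, where
$$q^{\rm ft}=\tfrac12\lambda^{\rm ft}h_v+g\,\Phi(\cdot/\Omega),\qquad r_\mu^{\rm ft}=g\,\{1-\Phi(\cdot/\Omega)\}(1+\mu).$$
The derivatives of $r_\mu^{\rm ft}$ of orders $0$ to $4$ are bounded by $C(\omega+|\tau|)^{-\kappa}$. Thus $|r_\mu|\le C\omega^{1-\kappa}\lambda$. Also $\int r_\mu=0$. Since $\kappa\ge3$ and $A_0$ is large, $q$ is a density with $q\ge c\lambda$, and $|r_\mu|\le q/(2T)$.

For a function $F$ of $k$ variables, write $\|F\|_*^2=\int|F|^2/q^{\otimes k}$. By (12), $\|r_\mu\|_*^2\le C\omega^{1-2\kappa}$. The density $q$ is analytic in the strip $|\operatorname{Im}z|<1$, and for complex $|z|\le1/2$,
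$$\|q'\|_*+\|q''\|_*\le C,\qquad\|q(\cdot+z)-q\|_*\le C|z|\big(1+|z|e^{2\Omega|z|}\big). \tag{14}$$

To verify (14), treat the two components of $q$ separately. For the first, use $|\lambda'|+|\lambda''|\le C\lambda$ and $|\lambda(x+z)-\lambda(x)|\le C|z|\lambda(x)$. For the second, use (12) and $\int(1+|\tau|)^{4-2\kappa}d\tau<\infty$. On $|\tau|\le2\Omega$, the multiplier $e^{-iz\tau}-1$ and its first two derivatives are bounded by
$$|z|(1+|\tau|)+|z|^2(1+|\tau|)^2e^{2\Omega|z|},$$
which gives the claim.

**(3) Expansion of the likelihood.** For $F$ on $\mathbb R^T$, let $\mathcal PF(y)=\int F(y+a\mathbf 1)\,da$ on the hyperplane $y_1=0$. Then $\mathcal Pp_\mu^{\otimes T}$ is the density of the differences. Define
$$[F]^2=\int(\mathcal PF)^2/\mathcal Pq^{\otimes T}.$$
Cauchy–Schwarz gives $[F]\le\|F\|_*$. Since $p_\nu^{\otimes T}\ge q^{\otimes T}/2$,
$$\chi^2(P_{f_\mu},P_{f_\nu})\le2\big[p_\mu^{\otimes T}-p_\nu^{\otimes T}\big]^2\le6\big([F_1]^2+[F_2]^2+[F_3]^2\big).$$
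Here we have expanded $(q+r)^{\otimes T}$, and $F_1$, $F_2$, $F_3$ collect the terms with one, two, and at least three factors $r$.

Terms indexed by different sets of coordinates are orthogonal for $\|\cdot\|_*$. Telescoping $r_\mu^{\otimes k}-r_\nu^{\otimes k}$ and using $T\omega^{1-2\kappa}\le1$ gives
$$[F_3]^2\le\sum_{k\ge3}\binom Tk k^2\|d\|_*^2(C\omega^{1-2\kappa})^{k-1}\le C\ell\,T^3\omega^{2-6\kappa}.$$
This is at most $CT^{5/2}\omega^{-4\kappa}$ when $\ell=1$, and at most $CT^{7/2}\omega^{-4\kappa-1}$ when $\ell=\omega$.

For the other two terms, let $D=\sum_t\partial/\partial y_t$, and let $q_{-E}=\prod_{t\notin E}q(y_t)$. Under $\mathcal P$, we may integrate $D$ by parts.

**(4) The first-order term.** For any integer $0\le k\le\omega$,
$$\mathcal PF_1=(-1)^k\,\mathcal P\sum_td_k(y_t)\,D^kq_{-t}.$$
After division by $q^{\otimes T}$, the $t$th summand is centered in $y_t$ and is a sum of functions of at most $k+1$ coordinates. So (A3) and (13) give
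$$[F_1]^2\le C(k+1)T\ell\,\omega^{-2\kappa-2k}\|D^kq_{-1}\|_*^2 .$$

Suppose that $1\le k\le(2\kappa+2)\ln\omega$, and put $R=ek/\omega$. Then $e^{2\Omega R}\le\omega^{1/2}$. For large $A_0$ it follows that $R\le1/2$ and $Re^{2\Omega R}\le1$. Since $\int q(x+z)\,dx=1$, (14) gives, for $|z|=R$,
$$\|q(\cdot+z)\|_*^2=1+\|q(\cdot+z)-q\|_*^2\le1+C_4R^2 .$$
Apply Cauchy's formula to $z\mapsto q_{-1}(y+z\mathbf 1)$, and then Minkowski's inequality:
$$\|D^kq_{-1}\|_*^2\le(k!)^2R^{-2k}e^{C_4TR^2}\le\omega^{2k}\exp\{-2k+C_4e^2Tk^2/\omega^2\}.$$
The bound by the last expression is trivially true for $k=0$ as well.

Take $k=\lfloor\min\{\omega^2/(2C_4e^2T),\,(2\kappa+2)\ln\omega\}\rfloor$. The exponent is then at most $-3k/2$, and so
$$[F_1]^2\le CT\ell\,\omega^{-2\kappa}\big(e^{-c\omega^2/T}+\omega^{-2\kappa-2}\big).$$
This is within the right side of (6) when $\ell=1$, and of (7) when $\ell=\omega$.

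**(5) The second-order term.** Let $\Gamma=r_\mu\otimes r_\mu-r_\nu\otimes r_\nu$, and write $s=\tau+\tau'$. Define $\tilde\Gamma$ by
$$\tilde\Gamma^{\rm ft}(\tau,\tau')=\Gamma^{\rm ft}(\tau,\tau')/(1+s^2/T).$$
Thus $\tilde\Gamma$ is an average of diagonal shifts of $\Gamma$, and $\Gamma=(1-D^2/T)\tilde\Gamma$. Both marginals of $\tilde\Gamma$ vanish, because its transform vanishes on the axes. Integration by parts gives
$$\mathcal PF_2=\mathcal P\sum_{t<t'}\tilde\Gamma(y_t,y_{t'})\,(1-D^2/T)\,q_{-\{t,t'\}} .$$
By orthogonality and (14),
$$\|D^2q_{-\{t,t'\}}\|_*^2\le T\|q''\|_*^2+2T^2\|q'\|_*^4\le CT^2.$$
Apply (A3) with $l=2$ and $k=4$, and then (12) in each variable. Derivatives of $(1+s^2/T)^{-1}$ are bounded by multiples of that function, so
$$[F_2]^2\le CT^2\sum_{l,l'\le2}\iint\frac{|\partial_\tau^l\partial_{\tau'}^{l'}\Gamma^{\rm ft}|^2}{(1+s^2/T)^2}\,d\tau\,d\tau' . \tag{15}$$

For neighbors, $\Gamma=d\otimes r_\mu+r_\nu\otimes d$. The derivatives in (15) are bounded by $C\omega^{-2\kappa}$. They vanish unless $\tau$ or $\tau'$ lies in the support of $\mu-\nu$, which has measure at most two. Since $\int(1+s^2/T)^{-2}ds\le C\sqrt T$, we get $[F_2]^2\le CT^{5/2}\omega^{-4\kappa}$. This proves (6).

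For the pair $(\mu_*,0)$,
$$\Gamma^{\rm ft}=r_0^{\rm ft}(\tau)\,r_0^{\rm ft}(\tau')\big[e^{i\epsilon\{\vartheta(\tau/\omega)+\vartheta(\tau'/\omega)\}}-1\big].$$
Because $\vartheta$ is odd, the bracket is bounded by $C|s|/\omega$. Its derivatives of orders $1$ to $4$ are bounded by $C/\omega$. The derivatives in (15) are therefore bounded by
$$C\omega^{-1}(1+|s|)(\omega+|\tau|)^{-\kappa}(\omega+|\tau'|)^{-\kappa}.$$
Integrating first over $\tau$ with $s$ fixed gives
$$[F_2]^2\le CT^2\omega^{-4\kappa-1}\int\frac{1+s^2}{(1+s^2/T)^2}\,ds\le CT^{7/2}\omega^{-4\kappa-1}.$$
This proves (7). ∎

## F Proof of Theorem 1

*Upper bound.* On $[-w,w]$ we have $(1+b^2\tau^2)^2\le CW^{2\kappa-2\delta}$. By Plancherel's theorem and Lemma 3,
$$E\|\hat f_u-f_u\|_2^2\le CW^{1+2\kappa-2\delta}W^{-2\kappa}+\int_{|\tau|>w}|h_u|^2\le CW^{1-2\delta}.$$

*Lower bound in regime I.* Set all $a_j=0$ and $\omega=(nT)^{1/(2\kappa)}$. The single-observation bound of Lemma 4 and (A1) give risk at least $c\,\omega^{1-2\delta}$. This argument is valid for all $n$ and $T$. It also establishes the rate for known effects, where the empirical characteristic function supplies the matching upper bound.

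*Lower bound in the other regimes.* Take $\omega=AW$ for a large constant $A\ge A_0$. By (A1) and (A2), it suffices to bound $n$ times the right side of (6) or (7).

In regime II we use (6). The first term contributes at most $C\rho(e\rho)^{-cA^2}\le C$. The second contributes at most $CnT^{5/2-2\kappa}\{\ln(e\rho)\}^{-2\kappa}$. This is bounded if $n\le T^{2\kappa-5/2}$. Otherwise $\rho\ge T$, and it is bounded by the definition of regime II.

In regime III we again use (6), and $nT^{5/2}\omega^{-4\kappa}\le1$. Put $x=W^2/T=(nT^{5/2-2\kappa})^{1/(2\kappa)}$. Then $x>\ln T$, so
$$\ln n=2\kappa\ln x+(2\kappa-5/2)\ln T\le4\kappa x .$$
Hence $e^{-c\omega^2/T}\le1/n$ for large $A$.

In regime IV we use (7), and $nT^{7/2}\omega^{-4\kappa-1}\le1$. Here $W\ge T$, so $W^2/T\ge W\ge c\ln n$. Again $e^{-c\omega^2/T}\le1/n$ for large $A$, and $T\omega^{1-2\kappa}\le1$.

*Consequences.* For fixed $T$, large $n$ lies in regime IV. The ratio $W^{2\kappa}/(nT)$ equals $1$ in regime I and $\{\ln(e\rho)\}^\kappa/\rho$ in regime II. In regimes III and IV it is at most $\rho^{-1/2}$, and there bounded $\rho$ forces bounded $n$ and $T$. So the ratio stays away from zero exactly when $\rho$ is bounded. ∎

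## G Proof of Theorem 2

**(i)** For a symmetric target, $h$ is real, continuous and free of zeros, hence positive. In Step 3 use the constant unit vector for $\xi_k$. Then $z_k\asymp H_k$ by Assumption 3. Adjust the floor accordingly and set $\hat\phi_k=1$. Parts (1) and (2) of Appendix D are no longer needed, and (11) holds without its last term. The cutoff $c_1W_s$ gives the upper bound.

The $f_\sigma$ are symmetric, and the lower bound for regime III did not use the upper limit on $n$. The lower bound follows.

**(ii)** For the upper bound, use $\hat h_0$ with cutoff $w=c_1W_\circ$. As in Appendix D, $e^{Cw^2/T}/(nT)\le CW_\circ^{-2\kappa}$. If $b>0$, then $|\tau h(\tau)|\le C$. If $b=0$, then $\delta\ge3$ and $\int\tau^2|h|^2\le C$. In either case, integrating the bound of Lemma 1 gives risk at most $CW_\circ^{1-2\delta}$.

For the lower bound, suppose first that $n\le T^\kappa$. Then $W_\circ=W$ and the $f_\sigma$ belong to $\mathcal G_u$, so Appendix F applies.

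If $n>T^\kappa$, then $\ln(e\rho)\asymp\ln n$. It suffices to prove the bound $c\,\omega^{1-2\delta}$ both for $\omega=T+1$ and for $\omega=2\sqrt{T\ln n}$. In each case we use two densities
$$f_\pm(x)\propto\varphi(x)(1\pm\eta\cos\omega x),\qquad\eta=\omega^{1/2-\delta}.$$
For both choices of $\varphi$ below, the perturbation of $\varphi^{\rm ft}$ consists of two rapidly decaying bumps of height $\eta/2$ at $\pm\omega$. So $f_\pm\in\mathcal G_u$ and $\|f_+-f_-\|_2^2\ge c\eta^2$. We may ignore $v$, since adding noise cannot increase total variation.

For $\omega=T+1$, take the density $\varphi(x)\propto\{\sin(x/4)/x\}^4$, whose transform is supported in $[-1,1]$. The law of the differences is determined by $\prod_tf_\pm^{\rm ft}(\tau_t)$ on $\sum_t\tau_t=0$. A nonzero product requires every $\tau_t$ to lie within one of $0$, $\omega$ or $-\omega$. Since $\omega>T$, equally many lie near $\omega$ and near $-\omega$. The sign thus appears an even number of times, and $P_{f_+}=P_{f_-}$.

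For $\omega=2\sqrt{T\ln n}$, take $\varphi$ standard normal. The $T$th powers of the normalizing constants are $1+O(n^{-2})$. Apart from these and a factor common to both signs, the density of the differences is
$$\int e^{-T(a+\bar y)^2/2}\prod_t\{1\pm\eta\cos\omega(y_t+a)\}\,da .$$
The two products are nonnegative, have period $2\pi/\omega$ in $a$, and are translates of each other. By Poisson summation, the periodized Gaussian factor is constant up to a relative error $O(e^{-\omega^2/(2T)})=O(n^{-2})$. So the likelihood ratio is uniformly $1+O(n^{-2})$. Facts (A1) and (A2) complete the proof. ∎

## H Proof of Theorem 3

**(i)** The construction of $\hat h$ uses $b$ only through bounds that are uniform on $[b_0,b_1]$, so Lemma 3 still holds. Take a smooth probability density $\psi$ supported in $(-L-1,-L)$. From $h_u=(1+b^2\tau^2)h$ we get
$$0=E\psi(u)=E\psi(\varepsilon)-b^2E\psi''(\varepsilon).$$
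We have $P(|u|\le\sqrt{2L})\ge1/2$, and the Laplace density is bounded below on compact sets. Hence $E\psi(\varepsilon)\ge c$, and $E\psi''(\varepsilon)$ exceeds a known positive constant.

Both expectations are integrals of $h$ against fixed Schwartz functions. Inserting $\hat h\,1_{[-w,w]}$ estimates each with mean squared error at most $CW^{-2\kappa}$. Form the ratio, flooring the denominator at the known constant, and project it onto $[b_0^2,b_1^2]$. The result satisfies $E(\hat b^2-b^2)^2\le CW^{-2\kappa}$.

Use $\hat b$ in (3). Then
$$(1+\hat b^2\tau^2)\hat h-h_u=(1+\hat b^2\tau^2)(\hat h-h)+(\hat b^2-b^2)\tau^2h .$$
The first term is bounded as in Appendix F. The second contributes at most $CW^{-2\kappa}$, because $\int\tau^4|h|^2\le C$.

**(ii)** Shifting a Laplace variable by $s$ produces Kullback–Leibler divergence $|s|/b+e^{-|s|/b}-1\le s^2/(2b^2)$. Adding $u$ cannot increase it.

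Condition on the regressors and on $\hat\beta$. Let $P'$ be the law of the adjusted data for the remaining firms, and let $P$ be their law under (1). Then
$$\mathrm{KL}(P',P)\le CnT|\hat\beta-\beta|^2=O_p(1).$$
Let $\mathcal E$ be the event that the integrated squared error exceeds $AW^{1-2\delta}$. Halving $n$ changes $W$ by a bounded factor, so Markov's inequality gives $P(\mathcal E)\le C/A$. For $A>C$, the data processing inequality then yields
$$P'(\mathcal E)\le\frac{\mathrm{KL}(P',P)+\ln2}{\ln(A/C)} .$$
Letting $A\to\infty$ proves the claim. ∎
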